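\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\LAF}{\Lambda_{\mathrm{AF}}}
\newcommand{\Lsq}{\Lambda_{\mathrm{sq}}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sA}{\mathsf{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On a Square-Distance Law for Multi-Hop Amplify-and-Forward Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies multi-hop, multi-flow fading networks whose relays store analog samples and forward arbitrary linear combinations of them. We prove an outer bound on the stability region in which cuts are replaced by arbitrary potentials on the nodes. For strongly connected networks with finitely many states, the bound gives the exact first-order region of uncoded analog traffic at small distortion. For data on bidirectional, non-interfering links with activation constraints, it charges each flow the \emph{square} of the distance it travels, and a back-pressure algorithm attains it within a factor that depends only on the peak signal-to-noise ratio (SNR). For SNR at most $1/\ln 2$, this factor is $1/\ln^2 2<2.09$ and is best possible. For $n$ nodes on a unit planar grid with independent uniform phases, random pairing and path-loss exponent $\alpha\ge2$, $\alpha\ne4$, the best total amplify-and-forward throughput has order $n^{\max\{2-\alpha/2,\,0\}}$. In this model amplify-and-forward attains the capacity exponent exactly when $\alpha\le3$, and its total throughput is bounded when $\alpha>4$.
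\end{abstract}

\section{Introduction}

A wireless relay can decode what it hears, or it can store the received samples and retransmit them after linear processing. The second option, amplify-and-forward (AF), needs no decoder at the relay and lets many relays combine their signals over the air. Its drawback is that noise travels with the signal. Over two hops this is often a small price. A network designer needs to know what the price becomes when routes are long and flows compete, and whether buffering, scheduling and cooperation can avoid it.

When nodes forward decoded packets, the stability region is a multicommodity flow region and back-pressure attains it \cite{TE92,GNT06}. This theory extends to cooperative decode-and-forward \cite{YB07}. Jose, Ying and Vishwanath \cite{JYV09} took up the same question for AF. They found the stability region of a four-node network whose relays store each analog packet and forward it once, in a suitable fading state, and they suggested that the analysis should extend to other AF networks. Two-hop networks with a given set of encoding schemes are treated in \cite{JV10}.

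For larger networks, the closest earlier work is that of Elias \cite{E67}, who related the SNR of one sample crossing a network of separate Gaussian links to a resistor network. AF rates have also been studied at high SNR \cite{MGM12}, for one flow with scalar relay gains \cite{AJC11}, for cascades \cite{RH09} and for large two-hop networks \cite{DH06}. Fixed linear rules on grids are analyzed in \cite{JM24}. General linear relaying is difficult to optimize even with one relay \cite{EMZ06,KEL24}. We know of no earlier description, even up to a constant factor, of what it can carry in multi-hop, multi-flow networks of arbitrary topology. There are three obstacles:
\begin{enumerate}
\item A relay may mix samples from different times and different flows, so there are no packets to count.
\item Samples may be split over several paths or sent around cycles, and noise added at one node may be cancelled at another.
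\item The cut-set bound holds for decoding relays too, so it cannot detect the accumulation of noise.
\end{enumerate}

Our results allow all of these operations. They are as follows.
\begin{enumerate}
\item We prove an outer bound with one inequality for each flow and each potential on the nodes. With finitely many fading states it is a semidefinite program. If the network is also strongly connected, this program gives the exact first-order region for uncoded samples delivered with small distortion (Theorem \ref{thm:general}).
\item For bidirectional, non-interfering links with bounded SNR, we determine the stability region for data up to a factor that does not depend on the topology, the activation constraints, the fading distribution or the flows. A back-pressure algorithm attains the inner bound without knowing the fading distribution. For SNR at most $1/\ln2$, the factor is $1/\ln^22$ and cannot be improved (Theorem \ref{thm:link}). Interfering networks of bounded degree follow, with a factor that also depends on the degree.
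\item We find the AF throughput exponent of the extended grid network with phase fading, for every path-loss exponent $\alpha\ge2$ (Theorem \ref{thm:scaling}). For $\alpha>4$ the total throughput is bounded, whereas decoding relays achieve order $\sqrt n$.
\item For one flow on links as in 2), without activation constraints, we give an approximate max-flow min-cut theorem when only some of the relays can decode (Theorem \ref{thm:mixed}).
\end{enumerate}

Several ideas are borrowed. Spreading a change of symmetry slowly over space is the idea behind the Mermin--Wagner theorem \cite{MW66}. Our queues are indexed by a noise budget, much as those of \cite{YSRL11} are indexed by a hop budget. We also use the transmission of small corrections from feedback coding \cite{E67,SK66} and the matching of fading states from \cite{JYV09,JCJ11,NGJV12}.

Section \ref{sec:model} describes the model and Section \ref{sec:region} gives the outer bound. Section \ref{sec:alg} contains the algorithm and its stability analysis. Section \ref{sec:compare} compares AF with decoding in large networks, and Section \ref{sec:conclude} concludes. All proofs are in the Appendix.

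\section{System Model}
\label{sec:model}

The network has $n$ nodes and finitely many flows. Flow $k$ goes from node $s_k$ to node $d_k\ne s_k$, and its input is $W_k$. The inputs are independent. Each node owns finitely many transmit and receive \emph{ports}, where a port is an antenna or one end of a link.

Time is divided into blocks of $T$ complex symbols. In block $t$ the fading state is $\mathbf f[t]$, and a coordinator picks a channel matrix $H[t]$ from a finite set $\mathcal H(\mathbf f[t])$. This set expresses half-duplex and link activation constraints. In each symbol of the block, the transmitted and received vectors satisfy
\begin{equation}
y=H[t]x+w,
\end{equation}
where the noise entries are independent $\mathcal{CN}(0,1)$ variables. We assume the following.
\begin{enumerate}
\item[(1)] Assumption 1: Schedules, relay coefficients and codebooks are determined by a random variable $\omega$ known to all nodes. It contains the whole fading sequence, and it may contain arrival times and common randomness. The inputs, the noise and $\omega$ are independent.
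\item[(2)] Assumption 2: The states $\mathbf f[t]$ are independent and identically distributed (i.i.d.). The block length $T$ may be chosen as large as needed.
\item[(3)] Assumption 3: Power is not moved between states. Given $H[t]$, each transmit port spends expected energy at most $T$ in block $t$.
\end{enumerate}

In an \emph{AF scheme}, every symbol sent by a node is a linear combination of symbols that the node received earlier, plus an arbitrary function of $W_k$ for each flow $k$ that starts there. Buffers are unlimited, stored samples are exact, and the final decoders are arbitrary. The relaying rule of \cite{JYV09} is a special case.

Rates are in nats per symbol. A vector $\lambda\ge0$ is \emph{supportable} if, for every $\epsilon>0$, some AF scheme of $N$ blocks, with $NT\ge1/\epsilon$, delivers uniform messages $W_k$ of at least $(\lambda_k-\epsilon)NT$ nats with error probability at most $\epsilon$. The set of supportable vectors is the AF stability region $\LAF$. An AF policy that keeps its queues stable and delivers its data reliably has its arrival rates in $\LAF$.

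We also consider \emph{uncoded analog traffic}. Here $W_k$ is a vector of i.i.d.\ $\mathcal{CN}(0,1)$ samples, and the source terms are linear in $W_k$. For $0<\nu<1$, let $\Lambda_\nu$ be the set of $\lambda\ge0$ such that, for every $\epsilon>0$, some scheme of this kind delivers at least $(\lambda_k-\epsilon)NT$ samples of each flow $k$ with average mean squared error at most $\nu$.

\section{Amplify-and-Forward Throughput Region}
\label{sec:region}

A \emph{potential} $\psi$ assigns a complex number to each node. Let $H_\psi$ be obtained from $H$ by multiplying every gain from a port of node $i$ to a port of node $j$ by $\psi(j)-\psi(i)$. From now on, $x,y,w$ collect all symbols of a scheme, and $\sH,\sH_\psi$ are the corresponding block-diagonal matrices. Let $y_{d_k}$ be everything received by $d_k$, and let
$I_k=I(W_k;y_{d_k}\mid\omega,(W_l)_{l\ne k})$.

\begin{lemma}
\label{lem:key}
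In every AF scheme, $x=x^0+\sum_kx^k$, where, given $\omega$, the terms are independent and $x^k$ is a zero-mean function of $W_k$. If $\psi(d_k)-\psi(s_k)=1$, then $y_{d_k}$ is a function of $\omega$, $(W_l)_{l\ne k}$ and $\sH_\psi x^k+w$. Consequently, for every potential $\psi$,
\begin{equation}
\label{eq:key}
|\psi(d_k)-\psi(s_k)|^2\,I_k\le\E\|\sH_\psi x^k\|^2 .
\end{equation}
\end{lemma}

When $\psi$ is the indicator of a cut, (\ref{eq:key}) is the low-SNR form of the cut-set bound. Other potentials can be much stronger. On a line of $L$ links of SNR $f$, every cut bounds the rate by $f$. The potential $\psi(i)=i/L$ bounds it by $L\cdot f/L^2=f/L$.

Suppose now that there are finitely many fading states, each of positive probability. Let $\mathcal P$ be the set of distributions $(p_H)$ obtained by drawing $\mathbf f$ and then choosing $H\in\mathcal H(\mathbf f)$ by a randomized rule. Let $\Lambda$ be the set of $\lambda\ge0$ for which there are $p\in\mathcal P$ and positive semidefinite matrices $K_H^k$ with
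\begin{align}
\sum_k(K_H^k)_{aa}&\le p_H,\label{eq:power}\\
\lambda_k|\psi(d_k)-\psi(s_k)|^2&\le\sum_H\tr(H_\psi K_H^kH_\psi^*),\label{eq:pot}
\end{align}
for all $H$, transmit ports $a$, flows $k$ and potentials $\psi$. For each $k$, (\ref{eq:pot}) is one linear matrix inequality of size $n$. Hence $\Lambda$ is a compact convex set described by a semidefinite program.

Draw an arc from $i$ to $j$ if some available matrix has a nonzero gain from $i$ to $j$. We call the network strongly connected if this directed graph is.

\begin{theorem}
\label{thm:general}
Consider a network with finitely many fading states.
\begin{enumerate}
\item[(a)] $\LAF\subseteq\Lambda$ and $\Lambda_\nu\subseteq\frac{\nu}{1-\nu}\Lambda$.
\item[(b)] If the network is strongly connected, $\lambda\in\Lambda$ and $0<\epsilon<1$, then $(1-\epsilon)\nu\lambda\in\Lambda_\nu$ for all sufficiently small $\nu$.
\end{enumerate}
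\end{theorem}

Thus $\Lambda_\nu/\nu$ tends to $\Lambda$ in every such strongly connected network, with broadcast, interference, beamforming and feedback all taken into account. In the scheme for (b), every node first obtains a rough copy of the sample. The nodes then spend almost all their energy on joint transmissions that measure the error in the destination's copy. Finally, they send small corrections to the destination.

\begin{remark}
Take one flow and replace (\ref{eq:power}) by a unit total power. By the minimax theorem, the largest rate allowed by (\ref{eq:pot}) is $1/D^2$, where $D$ is the supremum of $|\psi(d)-\psi(s)|$ subject to $\|H_\psi\|\le1$ for all $H$. Since $H_\psi$ is the commutator of $\psi$ and $H$, this $D$ is the spectral distance of Connes \cite{C89}.
\end{remark}

\section{Back-Pressure Algorithm and Stability Analysis}
\label{sec:alg}

We now return to data traffic. A \emph{link network} is a connected undirected graph in which link $e$ has fading SNR $f_e\in[0,\Gamma]$ with mean $\bar f_e>0$. The joint distribution of the $f_e$ is arbitrary. In each block, the coordinator activates a set of links from a family $\mathcal A$ that contains every single link. Each active link is used in one direction of the coordinator's choice, as a separate channel $y=\sqrt{f_e}\,x+w$.

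For link prices $\mu\ge0$, let $D_\mu$ be the shortest-path distance when link $e$ has length $\sqrt{\mu_e}$, and let
$$\Omega(\mu)=\E\max_{A\in\mathcal A}\sum_{e\in A}\mu_ef_e .$$
The \emph{square-distance region} $\Lsq$ is the set of $\lambda\ge0$ with
\begin{equation}
\label{eq:sq}
\sum_k\lambda_kD_\mu(s_k,d_k)^2\le\Omega(\mu)\qquad\forall\mu\ge0 .
\end{equation}
At low SNR, the region for routing decoded packets has the same dual form, except that a route costs $\sum_e\mu_e$. In (\ref{eq:sq}) it costs $(\sum_e\sqrt{\mu_e})^2$. Define
$$\theta=\min\{\ln2,1/\Gamma\},\quad r=-\ln(1-e^{-\theta}),\quad\kappa=\theta r .$$

Every source uses a Gaussian code with unit-power symbols. Each delivered symbol will have crossed a Gaussian channel of capacity at least $r$. We therefore count arrivals in code symbols. For flow $k$ they are i.i.d.\ over blocks and independent of the fading, with mean $T\lambda_k/r$ and finite variance.

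Fix an integer $B>n$ and let $\eta=\theta/B$. A stored sample has the form $\rho c+\sqrt{1-\rho^2}\,v$, where $c$ is a code symbol and $v$ is independent $\mathcal{CN}(0,1)$ noise. It carries a \emph{class} $b\in\{0,\dots,B\}$, which certifies that $\rho^2\ge e^{-b\eta}$. Node $i$ has a queue $Q_i^{k,b}$ for flow $k$ and class $b$ whenever $b$ plus the hop distance from $i$ to $d_k$ is at most $B$. Arrivals join $Q_{s_k}^{k,0}$. Samples leave on reaching $d_k$, so $Q_{d_k}^{k,b}=0$.

To move a sample over link $e$ from class $b$ to class $b+m$, $m\ge1$, the node sends it with power $1/(f_em\eta)$, and the receiver rescales it to unit power. This multiplies $\rho^2$ by $1/(1+m\eta)\ge e^{-m\eta}$, as required. One block allows $\lfloor Tf_em\eta\rfloor$ such moves. They use energy at most $T$ and at most $T\Gamma\theta\le T$ symbols.

\smallskip
\noindent{\bf Noise-budget back-pressure algorithm:} In block $t$, each link $e$ computes
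\begin{equation}
\label{eq:weight}
\mu_e[t]=\max\ m\eta\left(Q_i^{k,b}[t]-Q_j^{k,b+m}[t]\right)^+ .
\end{equation}
The maximum is over both orientations $(i,j)$ of $e$ and all $k$, $b$ and $m\ge1$ for which the two queues exist. The coordinator activates a set $A\in\mathcal A$ that maximizes $\sum_{e\in A}\mu_e[t]f_e[t]$. Each active link with positive weight applies its maximizing move to $\lfloor Tf_e[t]m\eta\rfloor$ samples, or to as many as are available.
\hfill$\blacksquare$

\begin{theorem}
\label{thm:link}
For every link network and every set of flows,
\begin{equation}
\label{eq:main}
\kappa\,\Lsq\subseteq\LAF\subseteq\Lsq .
\end{equation}
If $\lambda\in(1-\epsilon)\kappa\Lsq$ with $0<\epsilon<1$, $B\ge2n/\epsilon$ and $T$ is large enough, the algorithm keeps the time-averaged expected queue lengths bounded.

If $\Gamma\le1/\ln2$, then $\kappa=\ln^22$, and both constants in (\ref{eq:main}) are best possible. The outer bound is asymptotically attained by one link whose SNR tends to zero. A line of $L$ links with constant SNR $f\le1/\ln2$ and no activation constraint has $\Lsq=[0,f/L]$, and its largest end-to-end AF rate is $(\ln^22+o(1))f/L$ as $L\to\infty$.
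\end{theorem}

The algorithm uses one code rate and at most $B+1$ queues per node and flow, whatever the fading alphabet. It never mixes, splits or repeats a sample. Hence, in link networks with $\Gamma\le1/\ln2$, analog network coding, multipath combining and linear feedback together gain at most a factor $2.09$ over it.

\begin{remark}
As $\Gamma\to\infty$, $\kappa\sim(\ln\Gamma)/\Gamma$. A single link of SNR $\Gamma$ shows that this is asymptotically the best constant in (\ref{eq:main}).
\end{remark}

Without activation constraints, $\Omega(\mu)=\sum_e\mu_e\bar f_e$. Denote the resulting region by $\Lsq^0$. For disjoint node sets $S,S'$, the effective conductance is
$$C(S,S')=\min\sum_{e=\{i,j\}}\bar f_e(\psi(i)-\psi(j))^2,$$
where $\psi$ is real, equal to $0$ on $S$ and equal to $1$ on $S'$. For one flow, $\Lsq^0=[0,C(s,d)]$ by the extremal length formula \cite{D62}. So the AF rate between opposite corners of a grid of side $L$ with identical links has order $1/L$, $1/\log L$ and $1$ in dimensions one, two and three.

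The same region governs wireless networks with local interference.

\begin{corollary}
\label{cor:degree}
Place single-antenna nodes, half-duplex or full-duplex, on a connected graph of maximum degree $\Delta$. Signals are broadcast to all neighbors and add at each receiver. Suppose edge $e$ has power gain $f_e\le\Gamma$ in both directions, with $\bar f_e>0$, and all other gains vanish. Then
$$\frac{\kappa}{2\Delta^2}\,\Lsq^0\subseteq\LAF\subseteq2\Delta\,\Lsq^0 .$$
\end{corollary}

\section{Amplify-and-Forward versus Decoding}
\label{sec:compare}

In the \emph{extended grid network}, $n=L^2$ single-antenna nodes occupy the points $z_i$ of $\{1,\dots,L\}^2$, viewed as complex numbers. The nodes may be half-duplex or full-duplex. The gain from $i$ to $j\ne i$ is $|z_i-z_j|^{-\alpha/2}e^{\mathrm i\vartheta_{ji}}$, where the phases are uniform and independent over ordered pairs and blocks. In \emph{permutation traffic}, each node is the source of one flow and the destination of one flow.

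\begin{theorem}
\label{thm:scaling}
For each $\alpha\ge2$ there are $c_\alpha,C_\alpha>0$ such that the following holds in the extended grid network for all large $n$. For every set of flows and every $\lambda\in\LAF$,
\begin{equation}
\label{eq:transport}
\sum_k\lambda_k|z_{s_k}-z_{d_k}|^2\le C_\alpha n\times
\begin{cases}
n^{2-\alpha/2},&\alpha<4,\\
\ln^2n,&\alpha=4,\\
1,&\alpha>4.
\end{cases}
\end{equation}
For every permutation traffic, equal rates with sum $c_\alpha n^{\max\{2-\alpha/2,0\}}$ are supportable.
\end{theorem}

For a random pairing, the mean squared source--destination distance has order $n$ with high probability. The best total AF throughput at equal rates then has order $n^{\max\{2-\alpha/2,0\}}$, up to a factor $\ln^2n$ when $\alpha=4$. With unrestricted relays, the exponent is $2-\alpha/2$ for $2\le\alpha\le3$, and multi-hop decoding achieves the exponent $1/2$ for $\alpha>3$ \cite{GK00,OLT07,NGS09}. Therefore AF attains the capacity exponent if and only if $\alpha\le3$.

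One may also equip only some relays with decoders. Let $\mathcal R$ be a set of nodes that contains the source $s$ and the destination $d$. Nodes in $\mathcal R$ may perform arbitrary causal operations, and all other nodes remain linear. Define
$$C_{\mathcal R}=\min\{C(S,\mathcal R\setminus S):\ s\in S\subseteq\mathcal R\setminus\{d\}\}.$$

\begin{theorem}
\label{thm:mixed}
For one flow in a link network without activation constraints, the largest rate $\lambda^*$ supportable in this way satisfies
$$\frac{\kappa}{36}\,C_{\mathcal R}\le\lambda^*\le\frac{\pi^2}{4}\,C_{\mathcal R}.$$
\end{theorem}

If all nodes are in $\mathcal R$, then $C_{\mathcal R}$ is the minimum cut. If only $s$ and $d$ are, it is the effective conductance. In particular, nonlinear interaction between the end points improves the AF rate by at most a constant factor for fixed $\Gamma$.

\section{Conclusion}
\label{sec:conclude}

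Linear relays obey a cut-set inequality for every potential on the nodes. In link networks with bounded SNR, this charges each flow the square of its distance and determines the stability region up to a constant factor. In the extended grid network, it determines the throughput exponent. We have not characterized the data region, up to a universal factor, for unbounded SNR or for general networks of unbounded degree. The logarithmic factor at $\alpha=4$ is also open. We have not optimized delay, which is very large in the state-matching scheme used for Theorem \ref{thm:scaling}.

\appendix

\subsection{Proof of Lemma \ref{lem:key}}

Fix $\omega$. An AF scheme satisfies
$$y=\sH x+w,\qquad x=\sA y+\sum_kc_k ,$$
where $c_k$ depends only on $W_k$ and vanishes outside the ports of $s_k$. The matrix $\sA$ is strictly causal, so $\sA\sH$ and $\sH\sA$ are nilpotent. Put $G=(I-\sH\sA)^{-1}$ and
$$x^k=(I-\sA\sH)^{-1}(c_k-\E[c_k|\omega]),\qquad y^k=\sH x^k .$$
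The remainder $x^0=x-\sum_kx^k$ depends only on $w$, which proves the first claim. Also,
$y=\sum_ky^k+Gw+\E[y|\omega]$.

Adding a constant to $\psi$ does not change $\sH_\psi$, so let $\psi(s_k)=0$. Let $\Psi$ multiply each coordinate by the potential of the node that owns it. Then $\sH_\psi=\Psi\sH-\sH\Psi$ and $\Psi c_k=0$. Each node combines only its own received symbols, so $\Psi\sA=\sA\Psi$. Hence $\Psi x^k=\sA\Psi y^k$, and
$$\Psi y^k=\sH\Psi x^k+\sH_\psi x^k=\sH\sA\Psi y^k+\sH_\psi x^k .$$
That is,
\begin{equation}
\label{eq:identity}
\Psi y^k=G\,\sH_\psi x^k .
\end{equation}
If $\psi(d_k)=1$, then $y^k+Gw=G(\sH_\psi x^k+w)$ at the ports of $d_k$. This proves the second claim. By data processing and the bound $\ln\det(I+K)\le\tr K$ for a Gaussian channel, $I_k\le\E\|\sH_\psi x^k\|^2$. Rescaling $\psi$ gives (\ref{eq:key}).

\subsection{Proof of Theorem \ref{thm:general}}

\emph{Part (a).} Given a scheme, let $p_H$ be the expected fraction of blocks that use $H$. Then $p\in\mathcal P$. With $\tau$ indexing symbols, put
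$$K_H^k=\frac1{NT}\sum_\tau\E\left[x^k_\tau(x^k_\tau)^*\mathbf 1_{\{H\text{ is used at }\tau\}}\right].$$
Lemma \ref{lem:key} and Assumption 3 give (\ref{eq:power}). The right side of (\ref{eq:pot}) equals $\E\|\sH_\psi x^k\|^2/(NT)$. So the vector with entries $I_k/(NT)$ lies in $\Lambda$. Fano's inequality gives
\begin{equation}
\label{eq:fano}
I_k/(NT)\ge(1-\epsilon)(\lambda_k-\epsilon)-\epsilon\ln2 .
\end{equation}
Since $\Lambda$ is closed and closed under decreasing rates, $\LAF\subseteq\Lambda$.

For analog traffic with $m$ samples in flow $k$, let $\psi(d_k)-\psi(s_k)=1$ and write $\sH_\psi x^k=ZW_k$. By Lemma \ref{lem:key} and Jensen's inequality,
$$\nu\ge\frac1m\E\tr(I+Z^*Z)^{-1}\ge\frac{m}{m+\E\tr Z^*Z}.$$
Thus $m(1/\nu-1)\le\E\|\sH_\psi x^k\|^2$, which gives the second inclusion.

\emph{Part (b).} Discard flows of rate zero. Mix the schedule, with weight $\epsilon$, with one that chooses uniformly from $\mathcal H(\mathbf f)$, and multiply $\lambda$ and all $K_H^k$ by $1-\epsilon$. Now (\ref{eq:power}) is strict for all $a,H$. It suffices to show that $\nu\lambda\in\Lambda_\nu$ for this new $\lambda$. Choose $\beta>1$ with $\beta\sum_k(K_H^k)_{aa}<p_H$ for all $a,H$. Below, $O(\cdot)$ refers to $\nu\to0$ with everything else fixed.

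Fix $k$. Choose finitely many pairs $(H^m,\xi_m)$ such that $K_H^k=\sum_{m:H^m=H}\xi_m\xi_m^*$. By (\ref{eq:pot}), $\psi(d_k)-\psi(s_k)$ is a linear functional of $(H^m_\psi\xi_m)_m$ of norm at most $\lambda_k^{-1/2}$. Hence there are vectors $u_m$ with $\sum_m\|u_m\|^2\le1/\lambda_k$ and
\begin{equation}
\label{eq:riesz}
\psi(d_k)-\psi(s_k)=\sum_mu_m^*H^m_\psi\xi_m\qquad\forall\psi .
\end{equation}
By strong connectivity, a zero-mean variable of variance at most $v$ can be carried between any two nodes, one hop at a time, with added noise of variance $v'\le v$ and energy $O(v/v')$. A sample $c$ of flow $k$ is delivered in three stages.

First, each node $i$ obtains a copy $\hat c_i$ of $c$ with added noise of variance at most $\sqrt\nu$, and $\hat c_{s_k}=c$. This costs energy $O(\nu^{-1/2})$.

Second, regard the copies as a potential, $\psi(i)=\hat c_i$, and let $g^2=\beta/(\nu\lambda_k)$. For each $m$, the nodes send $g\Psi\xi_m$ in a symbol that uses $H^m$, and they receive $y_m$. Each node can compute its own coordinates of
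$$y_m/g-\Psi H^m\xi_m=-H^m_\psi\xi_m+w_m/g .$$
Let $\delta_j$ be the contribution of node $j$ to the sum over $m$ of $u_m^*$ times this vector. It involves only differences of copies and $w_m/g$, so its variance is $O(\sqrt\nu)$. By (\ref{eq:riesz}),
$$\hat c_{d_k}+\sum_j\delta_j=c+\frac1g\sum_mu_m^*w_m ,$$
and the last term has variance at most $\nu/\beta$.

Third, each $\delta_j$ is sent to $d_k$ with added noise of variance $\nu^{5/4}$. This costs energy $O(\nu^{-3/4})$. The final error variance is at most $\nu/\beta+O(\nu^{5/4})<\nu$.

One sample thus needs a fixed finite sequence of steps, each occupying one symbol under a prescribed matrix. Its energy at port $a$ under $H$ is $g^2(K_H^k)_{aa}+o(1/\nu)$. Use the stationary schedule $p$. In each block with matrix $H$, reserve $\lceil T\nu\lambda_k/p_H\rceil$ separate symbols for each step of flow $k$ that needs $H$. For small $\nu$ and large $T$ these symbols fit in the block, and the choice of $\beta$ ensures Assumption 3. Each step is offered at a long-run rate of at least $\nu\lambda_k$. By the law of large numbers, all but $o(N)$ of $\lfloor\nu\lambda_kNT\rfloor$ samples complete all steps, in expectation. Estimating the others by zero keeps the average error below $\nu$.

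\subsection{Proof of Theorem \ref{thm:link}}

\emph{Outer bound.} Use $\psi_k(i)=D_\mu(s_k,i)$ for flow $k$. Across link $e$ this potential changes by at most $\sqrt{\mu_e}$. Let $A[t]$ be the active set and $x_e[t]$ the signal on link $e$ in block $t$. Summing (\ref{eq:key}) over $k$, and using the independence in Lemma \ref{lem:key} and Assumption 3, gives
\begin{align*}
\sum_kI_kD_\mu(s_k,d_k)^2&\le\sum_t\E\sum_{e\in A[t]}\mu_ef_e[t]\,\|x_e[t]\|^2\\
&\le NT\,\Omega(\mu).
\end{align*}
Now apply (\ref{eq:fano}).

\emph{Stability.} Let $V$ be half the sum of the squared queue lengths, and write $\mu=\mu[t]$. Every queue satisfies $Q[t+1]\le(Q[t]-o)^++o'$, where $o$ is its offered service and $o'$ is its offered input, including arrivals. On an active link of positive weight, the offered number of samples times the queue difference is at least $T\mu_ef_e-\mu_e/\eta$. The state $\mathbf f[t]$ is independent of the queues. Squaring and summing therefore gives
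\begin{multline}
\label{eq:drift}
\E\big[V[t+1]-V[t]\,\big|\,\underline Q[t]\big]\\
\le M+\frac Tr\sum_k\lambda_kQ_{s_k}^{k,0}-T\Omega(\mu)+\frac1\eta\sum_e\mu_e ,
\end{multline}
where $\underline Q[t]$ is the vector of queue lengths and $M$ is a finite constant.

Take a simple path from $s_k$ to $d_k$ of length $D=D_\mu(s_k,d_k)$. On its links put $m_e=\lfloor(B-n)\sqrt{\mu_e}/D\rfloor+1$, or $m_e=1$ if $D=0$. Then $\sum_em_e\le B$. Start in class $0$ and raise the class by $m_e$ on link $e$. Every queue visited exists, because each remaining hop raises the class by at least one. Summing (\ref{eq:weight}) along the path gives
$$Q_{s_k}^{k,0}\le\sum_e\frac{\mu_e}{m_e\eta}\le\frac{D^2}{(B-n)\eta}\le\frac{D^2}{\theta(1-\epsilon/2)} .$$
Since $\lambda\in(1-\epsilon)\theta r\Lsq$, the second term on the right of (\ref{eq:drift}) is at most $(1-\epsilon/2)T\Omega(\mu)$.

Single links are admissible, so $\sum_e\mu_e\le C_0\Omega(\mu)$ with $C_0=\sum_e1/\bar f_e$. From any existing queue, a minimum-hop path with all $m_e=1$ shows that
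$Q_i^{k,b}\le\sum_e\mu_e/\eta\le C_0\Omega(\mu)/\eta$.
For $T\ge4C_0/(\epsilon\eta)$, the drift is therefore at most
$$M-\epsilon T\Omega(\mu)/4\le M-\max_{i,k,b}Q_i^{k,b}[t].$$
Summing over $t$ bounds the time-averaged expected queue lengths.

\emph{Inner bound.} The drift bound also gives $\E V[N]=O(N)$. So the expected number of code symbols undelivered after $N$ blocks is $O(\sqrt N)$, and we treat them as erasures. Given the schedule, the delivered symbols see independent Gaussian noises with known $\rho^2\ge e^{-\theta}$. Each such channel has capacity $-\ln(1-\rho^2)\ge r$. A random Gaussian codebook, independent of the schedule, thus achieves every rate below $\lambda_k$. Letting $\epsilon\to0$ proves (\ref{eq:main}).

\emph{Sharpness.} One link of constant SNR $f$ supports $\ln(1+f)$, while $\Lsq=[0,f]$. For the line, the conductance is $f/L$, and it remains to bound the rate of an arbitrary AF scheme. The argument follows the diagonalization of cascades \cite{RH09}, with (\ref{eq:identity}) used to handle feedback.

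Number the nodes $0,\dots,L$, with link $j$ joining $j$ and $j+1$. Fix $\omega$, and write the centered source term as a linear function of a zero-mean vector $u$ with identity covariance. Let $Z_ju=\sH_\psi x^1$, where $\psi$ is the indicator of the nodes beyond $j$. Up to signs, this is the message part of the signal received on link $j$, in either direction. So the $Z_j$ have orthogonal ranges. For $0<\delta<1$ put
$$E_j=Z_j^*Z_j+\delta^{j+1}I,\quad R_j=\sum_{i<j}E_i^{-1},\quad M_j=I+R_j .$$
By (\ref{eq:identity}), at the nodes $j,\dots,L$ we have $y^1=GZ_iu$ for every $i<j$, as an identity of linear maps of $u$. Since $\sum_{i<j}E_i^{-1}R_j^{-1}=I$ for $j\ge1$, the centered signal received at these nodes is the restriction of $G(Y_ju+w)$, where
$$Y_j=\sum_{i<j}Z_iE_i^{-1}R_j^{-1},\qquad Y_j^*Y_j\preceq R_j^{-1}.$$
Taking $j=L$, the information $I_1(\omega)$ delivered given $\omega$ satisfies
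$$I_1(\omega)\le\ln\det(I+R_L^{-1})=-\ln\det(I-M_L^{-1}).$$

For $1\le j<L$, both ends of link $j$ are among the nodes $j,\dots,L$. So $\sqrt f$ times the centered signal sent on it is $U(Y_ju+w)$ for some $U$ with $(UY_j)^*UY_j=Z_j^*Z_j$. As $Y_jR_jY_j^*\preceq I$, we have $\tr UU^*\ge\tr(Z_j^*Z_jR_j)$. Hence the expected energy $P_j$ sent on link $j$, given $\omega$, satisfies
\begin{equation}
\label{eq:energy}
fP_j\ge\tr(Z_j^*Z_jM_j)=\tr(E_jM_j)-O(\delta).
\end{equation}
This also holds for $j=0$, where $M_0=I$.

Let $\gamma_{j,1}\ge\gamma_{j,2}\ge\cdots$ be the eigenvalues of $M_j^{1/2}E_jM_j^{1/2}$. Since $M_{j+1}=M_j+E_j^{-1}$, the matrix $M_j^{1/2}M_{j+1}^{-1/2}$ has squared singular values $(1+1/\gamma_{j,a})^{-1}$. The product of these $L$ matrices is $M_L^{-1/2}$. By Horn's inequality \cite[Sec.~3.3]{HJ91}, the logarithms of the singular values of a product are majorized by the sums of the ordered logarithms for its factors. The function $-\ln(1-e^v)$ is convex and increasing for $v<0$, and $\ln(1+1/\gamma)$ is convex. With $\bar\gamma_a=\frac1L\sum_j\gamma_{j,a}$, we obtain
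\begin{align*}
I_1(\omega)&\le-\sum_a\ln\Big(1-\prod_j(1+1/\gamma_{j,a})^{-1}\Big)\\
&\le-\sum_a\ln\big(1-(1+1/\bar\gamma_a)^{-L}\big)\le\frac{\kappa_L}{L}\sum_a\bar\gamma_a ,
\end{align*}
where $\kappa_L=\sup_{v>0}\,-v\ln(1-(1+v/L)^{-L})$. Use (\ref{eq:energy}), let $\delta\to0$ and average over $\omega$. Since $\E P_j\le NT$, the rate is at most $\kappa_Lf/L$.

For $L\ge2$, the functions defining $\kappa_L$ extend continuously to $[0,\infty]$ and decrease to $-v\ln(1-e^{-v})$. By Dini's theorem, $\kappa_L$ tends to $\max_{0<q<1}\ln q\,\ln(1-q)=\ln^22$.

\subsection{Proof of Corollary \ref{cor:degree}}

Use the potentials $\psi_k$ above. By the Cauchy--Schwarz inequality at each receiver, for any vector $\xi$,
$$\|H_{\psi_k}\xi\|^2\le\Delta\sum_{e=\{i,j\}}\mu_e\left(|H_{ji}\xi_i|^2+|H_{ij}\xi_j|^2\right).$$
Summing (\ref{eq:key}) over $k$ gives the outer bound. For the inner bound, let $\mathcal A$ be the family of induced matchings, whose links do not interfere. Greedy coloring splits the edges into at most $2\Delta^2$ induced matchings. Hence $\Omega(\mu)\ge\sum_e\mu_e\bar f_e/(2\Delta^2)$, and Theorem \ref{thm:link} applies.

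\subsection{Proof of Theorem \ref{thm:scaling}}

Here $c$ and $C$ denote positive constants that depend only on $\alpha$.

\emph{Upper bound.} Use the potential $\psi(i)=z_i$ for all flows. Lemma \ref{lem:key} gives
$$\sum_kI_k|z_{s_k}-z_{d_k}|^2\le\E\|\sH_\psi x\|^2 .$$
Write $H_\psi=\sum_\ell F_\ell$, where $F_\ell$ keeps the entries with $2^\ell\le|z_i-z_j|<2^{\ell+1}$ and $0\le\ell\le\log_2(2L)$. These entries have modulus at most $2^{\ell(1-\alpha/2)}$.

Tile the plane with squares of side $2^{\ell+1}$. For a square $S$, let $S^+$ be the set of nodes in $S$ and its eight neighbors. The rows of $F_\ell$ in $S$ vanish outside the columns in $S^+$. Call this submatrix $F_{\ell,S}$.

An $m\times m'$ matrix with independent zero-mean entries of modulus at most one has expected squared norm at most $C(m+m')$ \cite[Thm.~4.4.5]{V18}. A half-duplex schedule only deletes rows and columns, which cannot increase the norm. Hence $\E\|F_{\ell,S}\|^2\le C2^{\ell(4-\alpha)}$. Conditioning on $H[t]$ and using Assumption 3, we get, for each block,
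$$\E\|F_\ell x[t]\|^2\le T\sum_S|S^+|\,\E\|F_{\ell,S}\|^2\le CnT2^{\ell(4-\alpha)} .$$
By Minkowski's inequality,
$$\E\|\sH_\psi x\|^2\le CnNT\Big(\sum_\ell2^{\ell(2-\alpha/2)}\Big)^2 .$$
Summing the series and using (\ref{eq:fano}) proves (\ref{eq:transport}).

\emph{Lower bound for $2\le\alpha\le4$.} Cut the grid into seven vertical strips of width at least $L/8$. Serve the $49$ pairs of source and destination strips in turn. For one pair, let $\mathcal K$ be its set of flows, and let $J$ be a strip that is neither equal nor adjacent to either member. Put $P=n^{\alpha/2-1}\ge1$. Then $|J|\ge n/8$, and every power gain between $J$ and the two strips lies between $c/(nP)$ and $C/(nP)$.

For $N$ blocks, the sources in $\mathcal K$ simultaneously send $\lfloor T/P\rfloor$ Gaussian code symbols per block at power $P$. Each node of $J$ receives power at most a constant $C_1$. The nodes of $J$ store the block in a virtual queue with label
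$(\sgn\cos\vartheta_{js_k})_{j\in J,k\in\mathcal K}$.
In each of the next $N$ blocks, they compute the label $(\sgn\cos\vartheta_{d_kj})_{j\in J,k\in\mathcal K}$. They forward the oldest stored block with that label, if there is one, multiplied by $\sqrt{P/C_1}$. Assumption 3 holds. Both labels are uniform on $\{\pm1\}^{J\times\mathcal K}$. So all but $o(N)$ blocks are forwarded, and all labels have the same asymptotic frequency.

In a forwarded block, the gain from a unit-power symbol of $s_l$ to $d_k$ is
$$g_{kl}=\sum_{j\in J}a_{jkl}\,e^{\mathrm i(\vartheta_{d_kj}+\vartheta_{js_l})},\qquad c/n\le a_{jkl}\le C/n ,$$
with deterministic $a_{jkl}$, and the noise power is at most $C$. Average over the uniform label and the phases. Given its sign $\sigma$, a phase factor has mean $2\sigma/\pi$. Thus $\E g_{kk}=(4/\pi^2)\sum_ja_{jkk}\ge c$, and $|g_{kk}|\le C$. For $l\ne k$, the terms of $g_{kl}$ are independent with zero mean, so $\E|g_{kl}|^2\le C/n$. The noise plus interference power $v_k$ therefore has mean at most $C$. Treating interference as noise, each forwarded symbol supports
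\begin{align*}
\E\ln\Big(1+\frac{|g_{kk}|^2}{v_k}\Big)&\ge\E\frac{|g_{kk}|^2}{|g_{kk}|^2+v_k}\\
&\ge\frac{(\E|g_{kk}|)^2}{\E[|g_{kk}|^2+v_k]}\ge c
\end{align*}
nats. Every flow gets rate $c/P$, and the total is $cn^{2-\alpha/2}$.

\emph{Lower bound for $\alpha>4$.} Route each flow between nearest neighbors, first along its source's row and then along its destination's column. Each route has at most $2L$ hops, and each directed link carries at most $L$ routes. Let $q=\lceil4\sqrt L\rceil$. A frame has $4q^2L$ symbols, one for each choice of a direction, a coset of $q\mathbb Z^2$ of transmitters, and a route index on a link. In each frame, every route injects one unit-power Gaussian code symbol and advances each symbol in transit by one hop. A node sends $q/2$ times its estimate of the symbol. The next node divides by $q/2$ and by the channel gain.

We claim that, for large $L$ and any phases, every estimate has root mean square error at most $0.96$. Suppose this holds for all earlier estimates, so that each has root mean square value at most $2$. The receiver noises along the route are independent and contribute total variance at most $8L/q^2\le1/2$. At one hop, the interference has root mean square value at most
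$$2\sum_{v\in\mathbb Z^2\setminus\{0\}}(q|v|/2)^{-\alpha/2}\le CL^{-\alpha/4}.$$
Over the route it contributes at most $CL^{1-\alpha/4}\le1/4$. Since $\sqrt{1/2}+1/4<0.96$, the claim follows by induction on time.

A node sends at most $4L$ symbols per frame, each of power at most $q^2$. So Assumption 3 holds when $T$ is a multiple of the frame length. By the Gaussian rate-distortion bound, $m$ delivered symbols share at least $m\ln(1/0.96^2)$ nats with their estimates. Take $T$ large, restart the routes in each block, and use independent random codes across blocks. Every flow gets rate $c/(q^2L)\ge c/n$.

\subsection{Proof of Theorem \ref{thm:mixed}}

\emph{Upper bound.} Let $S$ and $\psi$ attain $C_{\mathcal R}$, and put $\phi=\pi\psi/2$. Run the scheme twice with the same $\omega$, but with independent messages $W,W'$ and independent noises. At node $i$ define
$$\tilde x=x\sin\phi(i)+x'\cos\phi(i),$$
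and define $\tilde y$ and $\tilde w$ in the same way. Then $\tilde w$ is standard Gaussian noise, $\tilde y_d=y_d$, and
$$\tilde y=\sH\tilde x+\zeta+\tilde w,\qquad\zeta=\sH_{\sin\phi}\,x+\sH_{\cos\phi}\,x' .$$
At every node, $\tilde x$ is obtained from the past of $\tilde y$ by that node's own rule, with message $W'$ at the source. Outside $\mathcal R$ this follows from linearity. On $\mathcal R$ it holds because $\phi\in\{0,\pi/2\}$. Since $\tilde w_\tau$ is independent of everything sent up to symbol $\tau$, the chain rule gives
\begin{align*}
I(W;y_d|\omega)&\le I(W;\tilde y|\omega,W')\\
&\le\sum_\tau\big[h(\zeta_\tau+\tilde w_\tau|\omega)-h(\tilde w_\tau)\big]\\
&\le\E\|\zeta-\E[\zeta|\omega]\|^2 .
\end{align*}
Given $\omega$, $x$ and $x'$ are i.i.d. Across a link, the squared changes of $\sin\phi$ and $\cos\phi$ sum to at most the squared change of $\phi$. So the last expression is at most $NT(\pi^2/4)C_{\mathcal R}$, and (\ref{eq:fano}) gives the bound.

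\emph{Lower bound.} A \emph{chain} is a sequence $s=i_0,i_1,\dots,i_m$ of distinct nodes of $\mathcal R$. Its cost is $\sum_lD_\mu(i_{l-1},i_l)^2$. Let $\Phi(i)$ be the least cost of a chain ending at $i$, so that $|\Phi(i)-\Phi(j)|\le D_\mu(i,j)^2$. We claim that
\begin{equation}
\label{eq:chain}
C_{\mathcal R}\,\Phi(d)\le36\,\Omega(\mu).
\end{equation}
By continuity, assume $\mu>0$. View link $e$ as a segment of length $\sqrt{\mu_e}$. For $0\le v<\Phi(d)$, let $S_v=\{i\in\mathcal R:\Phi(i)\le v\}$. For a point of a segment, let $h_0$ and $h_1$ be its distances to $S_v$ and to $\mathcal R\setminus S_v$. Let $\psi_v$ be $3h_0/(h_0+h_1)-1$, truncated to $[0,1]$. It equals $0$ on $S_v$ and $1$ on $\mathcal R\setminus S_v$.

Consider a point at distance $h>0$ from $\mathcal R$. Wherever the derivative along the segment exists, $|\psi_v'|\le3/(h_0+h_1)\le3/(2h)$. It vanishes unless $h_0,h_1\le2h$. In that case $v$ lies between two values of $\Phi$ at nodes of $\mathcal R$ within distance $2h$ of the point. All such values lie in an interval of length $16h^2$. Hence $\int|\psi_v'|^2dv\le36$ at almost every point. By the Cauchy--Schwarz inequality on the segment $e=\{i,j\}$,
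$$\int_0^{\Phi(d)}(\psi_v(i)-\psi_v(j))^2\,dv\le36\mu_e .$$
Multiply by $\bar f_e$ and sum over $e$. For each $v$ the summed integrand is at least $C_{\mathcal R}$, which proves (\ref{eq:chain}).

The function $(\sum_e\sqrt{\mu_e})^2$ is concave, so the cost of a chain is concave in $\mu$. Apply the minimax theorem on the simplex $\Omega(\mu)=1$. By (\ref{eq:chain}), there is a distribution on chains ending at $d$ whose mean cost is at most $36\,\Omega(\mu)/C_{\mathcal R}$ for all $\mu$. Split a rate $C_{\mathcal R}/36$ over the chains according to this distribution. The resulting demands between consecutive chain nodes satisfy (\ref{eq:sq}). By Theorem \ref{thm:link}, $\kappa$ times these demands are supportable simultaneously. The nodes of $\mathcal R$ decode after each long period and forward in the next one. Over many periods this achieves the rate $\kappa C_{\mathcal R}/36$.

\end{document}
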